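# A Short Proof of the Sample Complexity Bound for Variational Information-Based Interaction-Grounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Interaction-Grounded Learning (IGL)*, a learner must recover a hidden binary reward from the feedback that follows its actions. The *Variational Information-based IGL (VI-IGL)* method of Hu, Farnia, and Leung selects a reward decoder through a min-max objective, and their main statistical theorem bounds the number of samples needed to optimize it. Their proof discretizes the feedback space and estimates two conditional distributions cell by cell. In this work, we prove the theorem with one algebraic identity and three applications of Hoeffding's inequality. The resulting bound is also stronger. It does not involve the feedback space, does not require the decoders to be bounded away from 0 and 1, and allows them to depend on the context and the action. The same argument covers the $f$-information version of the theorem.

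## 1. Introduction

In applications such as brain-computer interfaces and recommender systems, a learning agent sees how its user reacts but is never told the reward. Xie et al. (2021) model such tasks as *Interaction-Grounded Learning (IGL)*: a context $X$ and an action $A$ produce a hidden reward $R\in\{0,1\}$ and an observed feedback $Y$. To make the reward recoverable, they assume that $Y$ is independent of $(X,A)$ given $R$.

Hu, Farnia, and Leung (2024) turn this assumption into a training criterion. A *reward decoder* $\psi$ produces a decoded reward $R_\psi\sim\mathrm{Bernoulli}(\psi(X,A,Y))$, and for a parameter $\beta>0$ it is scored by
$$
I(Y;X,A\mid R_\psi)-\beta\cdot I(X,A;R_\psi). \tag{1}
$$
Their sample complexity theorem (Theorem 4.2 of the arXiv version) shows that a variational form of (1) can be nearly minimized from a finite dataset.

The difficulty is that this form contains an expectation over the unknown distribution $\mathbb P_{Y|R_\psi}$. The original proof covers the feedback space by finitely many cells, builds a histogram, and applies Bayes' rule. It then controls the discretization error, the error in each cell, and the perturbation of the Bayes ratio, and sums over the cells to get an $\ell_1$ bound. Consequently, its guarantee depends on the number of cells, their inverse probabilities, and a lower bound on the decoders.

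In this paper, we show that none of these steps is needed. An estimate of $\mathbb P_{Y|R_\psi}$ has to be accurate on only *one test function* for each choice of the optimization variables. Moreover, its denominator cancels against a weight already present in the objective. Our contributions are:

1. We give a short proof of the sample complexity theorem whose only external ingredient is Hoeffding's inequality.
2. We obtain explicit constants and remove the three dependencies listed above.
3. We obtain the corresponding theorem for $f$-VI-IGL by the same proof.

## 2. Related Work

**Interaction-Grounded Learning (IGL).** After Xie et al. (2021) introduced the model, Xie et al. (2022) allowed the feedback to depend on the action. Zhang et al. (2024, 2026) treat personalized feedback in contextual bandits and Markov decision processes. They build decoders from the posterior distribution of the action and do not analyze Objective (1).

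The closest work is Hu et al. (2024, Appendix B), which contains the only earlier proof of the theorem that we know. We keep the form of their empirical objective and their use of empirical minimization with a union bound. We replace their histogram by a reweighted held-out sample, which resembles the resampling step in their implementation (their Section 5.2).

**Estimation of Mutual Information (MI).** The variational estimator behind VI-IGL is due to Nguyen et al. (2010). Fukuchi and Sakuma (2015) use U-statistics to bound an unconditional $f$-information involving a learned classifier. For conditional MI, Molavipour et al. (2021) pair samples from one part of the data with nearest neighbors from a disjoint part, and prove concentration bounds. Our sample splitting serves the same purpose.

**Self-Normalized Importance Sampling.** Our estimate of $\mathbb P_{Y|R_\psi}$ is a self-normalized importance sampler. Exchanging the empirical and the true normalizing constants is a standard device in the analysis of such samplers. See Agapiou et al. (2017) for their error bounds on bounded test functions. Those bounds can degrade when the normalizing constant is small. This does not happen here, because the VI-IGL objective multiplies the error by that same constant.

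## 3. Preliminaries

### 3.1 The VI-IGL Optimization Problem

The learner has $K$ independent copies $(x_k,a_k,y_k)$ of $(X,A,Y)$, collected by a fixed behavior policy. It is given three classes of measurable functions:

- decoders $\psi:\mathcal X\times\mathcal A\times\mathcal Y\to[0,1]$, forming a class $\Psi$;
- real functions $G(x,a,y,r)$, forming a class $\mathcal G$;
- real functions $T(x,a,r)$, forming a class $\mathcal T$.

Here $r\in\{0,1\}$. The VI-IGL objective is
$$
\begin{aligned}
\mathcal L(\psi):=\sup_{G\in\mathcal G}\inf_{T\in\mathcal T}\Big\{&\mathbb E_{\mathbb P_{XAYR_\psi}}[G]-\mathbb E_{\mathbb P_{Y|R_\psi}\otimes\mathbb P_{XAR_\psi}}[e^G]\\
&-\beta\big(\mathbb E_{\mathbb P_{XAR_\psi}}[T]-\mathbb E_{\mathbb P_{XA}\otimes\mathbb P_{R_\psi}}[e^T]\big)\Big\},
\end{aligned} \tag{2}
$$
and $\mathcal L^*:=\inf_{\psi\in\Psi}\mathcal L(\psi)$. In the second expectation, the feedback is redrawn from its conditional distribution given $R_\psi$. For unrestricted $\mathcal G$ and $\mathcal T$, (2) equals (1) up to an additive constant, but we do not use this fact.

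### 3.2 The Sample Complexity Theorem

The statement to be proved needs some notation. Let $\epsilon=K^{-1/2}$. For decoders that depend only on $y$, let $\mathcal F$ consist of $\Psi$ and all the functions $e^{G(x,a,\cdot,r)}$. Let $\mathcal Y^\epsilon_{\mathcal F}$ be an $\epsilon$-covering of $\mathcal Y$ in the pseudometric $\sup_{F\in\mathcal F}|F(y)-F(y')|$, and let $\sigma(y)$ be the probability that the feedback falls in the cell of $y\in\mathcal Y^\epsilon_{\mathcal F}$. For a bound $B$ on $\mathcal G$ and $\mathcal T$, the *capacity number* is
$$
\mathcal C:=\sum_{y:\,\sigma(y)>0}\frac{(e^{2B}+B^2)\,|\mathcal Y^\epsilon_{\mathcal F}|^3}{\sigma(y)}.
$$

**Theorem 3.1** (Hu et al., 2024, Theorem 4.2). *Suppose that every $\psi\in\Psi$ depends only on $y$ and takes values in $[c,1-c]$, where $0<c<\frac12$, and that $|G|,|T|\le B$ on $\mathcal G$ and $\mathcal T$. There is an algorithm whose output $\widehat\psi$ satisfies, for every $\delta\in(0,1]$ and with probability at least $1-\delta$,*
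$$
|\mathcal L(\widehat\psi)-\mathcal L^*|\le\max\{1,\beta\}\cdot O\!\left(\frac{(1-c)^2}{c^2}\sqrt{\frac{\mathcal C}{K}\log\frac{|\mathcal Y^\epsilon_{\mathcal F}|\,d_{\Psi,\mathcal T,\mathcal G}}{\delta}}\right).
$$

The *statistical complexity* $d_{\Psi,\mathcal T,\mathcal G}$ equals $|\Psi||\mathcal T||\mathcal G|$ for finite classes. Hu et al. give no formula for infinite classes, and use the quantity only as the size of a union bound. In that case we take its usual meaning: the product of the three sup-norm covering numbers at scale $\epsilon$, rounded up to 2 if it equals 1.

### 3.3 Hoeffding's Inequality

**Proposition 3.2** (Hoeffding, 1963, Theorem 2). *Let $b,\tau>0$. The average of $n$ i.i.d. random variables with values in $[-b,b]$ differs from its mean by more than $b\tau$ with probability at most $2e^{-n\tau^2/2}$.*

## 4. Variational Information-Based IGL without Discretization

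In this section, we describe the algorithm and state its guarantee. We then explain the idea of the proof (Section 4.1) and deduce Theorem 3.1 (Section 4.2).

For a distribution $Q$ of tuples $(x,a,y,r)$, write $Q[H]:=\mathbb E_Q[H]$ and $Q(r):=Q(R=r)$. Write $Q_{Y|r}$ and $Q_{XA|r}$ for the conditional distributions given $R=r$. If $Q(r)=0$, let these be point masses fixed in advance. Given $G$ and $T$, define the loss with *reference distribution* $Q$ by
$$
\begin{aligned}
F_Q(x,a,y,r):={}&G(x,a,y,r)-\beta\,T(x,a,r)\\
&-\mathbb E_{Y'\sim Q_{Y|r}}\big[e^{G(x,a,Y',r)}\big]+\beta\sum_{s=0,1}Q(s)\,e^{T(x,a,s)}.
\end{aligned} \tag{3}
$$
If $P_\psi$ is the distribution of $(X,A,Y,R_\psi)$, then (2) reads
$$
\mathcal L(\psi)=\sup_{G\in\mathcal G}\inf_{T\in\mathcal T}P_\psi[F_{P_\psi}].
$$

The algorithm estimates the two occurrences of $P_\psi$ from separate halves of the data. It searches over finite sup-norm $\eta$-nets $\Psi_0\subseteq\Psi$, $\mathcal G_0\subseteq\mathcal G$, and $\mathcal T_0\subseteq\mathcal T$. For finite classes, the nets are the classes themselves and $\eta=0$.

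> **Algorithm 1: Split-Sample VI-IGL**
>
> **Require:** $K\ge2$ samples, parameter $\beta$, nets $\Psi_0,\mathcal G_0,\mathcal T_0$.
>
> 1. Set $n=\lfloor K/2\rfloor$. For each $\psi\in\Psi_0$, let $\widehat P_\psi$ be the distribution of $(x_k,a_k,y_k,r)$ when $k$ is uniform on $\{1,\dots,n\}$ and $r\sim\mathrm{Bernoulli}(\psi(x_k,a_k,y_k))$.
> 2. Define $\widehat Q_\psi$ in the same way, with $k$ uniform on $\{n+1,\dots,2n\}$.
> 3. **Output** a minimizer $\widehat\psi\in\Psi_0$ of $\widehat{\mathcal L}(\psi):=\max_{G\in\mathcal G_0}\min_{T\in\mathcal T_0}\widehat P_\psi[F_{\widehat Q_\psi}]$.

For $K=1$, the algorithm outputs any decoder.

**Theorem 4.1** (Sample complexity). *Let $\Psi$ be any class of decoders with values in $[0,1]$, and suppose that $|G|,|T|\le B$ on $\mathcal G$ and $\mathcal T$. Put $d=|\Psi_0||\mathcal G_0||\mathcal T_0|$. For every $\delta\in(0,1]$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
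$$
0\le\mathcal L(\widehat\psi)-\mathcal L^*\le(1+\beta)\,e^B\left(25\sqrt{\frac{\log(6d/\delta)}{K}}+12\eta\right). \tag{4}
$$

The complete proof is in Appendix A.

### 4.1 Reducing the Conditional Distribution to One Test Function

Once the second half of the data is fixed, $\widehat P_\psi[F_{\widehat Q_\psi}]$ is an ordinary sample average. It therefore remains to compare $P[F_Q]$ with $P[F_P]$, where $P=P_\psi$ and $Q=\widehat Q_\psi$.

Integrating out $(X,A)$ first leaves a single function that does not depend on the data:
$$
g(y,r):=\mathbb E_{(X,A)\sim P_{XA|r}}\big[e^{G(X,A,y,r)}\big]. \tag{5}
$$
The difficult term of $P[F_Q]$ is then $\sum_r P(r)\,\mathbb E_{Y\sim Q_{Y|r}}[g(Y,r)]$. Replacing the weights $P(r)$ by $Q(r)$ costs at most $2e^B|Q(1)-P(1)|$. It also clears the denominators of the conditional distributions and leaves $Q[g]$, which is again an ordinary sample average.

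### 4.2 Recovering the Original Bound

*Proof of Theorem 3.1.* Apply Theorem 4.1 with $\eta=0$ for finite classes, and with smallest nets of radius $\eta=K^{-1/2}$ otherwise. Write $D=d_{\Psi,\mathcal T,\mathcal G}$, so that $d\le D$. If $D=1$, there is only one decoder and the error is zero. If $D\ge2$, then $1\le\log(6d/\delta)\le4\log(D/\delta)$, and (4) gives
$$
|\mathcal L(\widehat\psi)-\mathcal L^*|\le148\max\{1,\beta\}\sqrt{\frac{e^{2B}}{K}\log\frac D\delta}.
$$
The theorem follows because $\mathcal C\ge e^{2B}$, $(1-c)/c\ge1$, and $|\mathcal Y^\epsilon_{\mathcal F}|\ge1$. ∎

## 5. The Extension to $f$-VI-IGL

The $f$-VI-IGL objective $\mathcal L_f$ is obtained from (2) by replacing $e^G$ with $f_1^*(G)$ and $e^T$ with $f_2^*(T)$, where $f_i^*$ is the Fenchel conjugate of the function defining an $f$-divergence. Make the same replacements in (3).

Suppose that $|G|$, $|T|$, $|f_1^*(G)|$, and $|f_2^*(T)|$ are all at most $B^*$. We still take $\Psi_0$ to be an $\eta$-net. We now ask that each $G\in\mathcal G$ have some $G'\in\mathcal G_0$ with
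$$
\max\big\{\|G-G'\|_\infty,\ \|f_1^*(G)-f_1^*(G')\|_\infty\big\}\le B^*\eta, \tag{6}
$$
and likewise for $\mathcal T_0$ and $f_2^*$. Finite classes again correspond to $\eta=0$.

**Theorem 5.1** (Sample complexity of $f$-VI-IGL). *Under these conditions, with probability at least $1-\delta$,*
$$
0\le\mathcal L_f(\widehat\psi)-\inf_{\psi\in\Psi}\mathcal L_f(\psi)\le(1+\beta)\,B^*\left(25\sqrt{\frac{\log(6d/\delta)}{K}}+12\eta\right).
$$

The proof is in Appendix B. As in Section 4.2, this implies Theorem E.1 of Hu et al. (2024), whose additional factors are all at least 1.

## 6. Conclusion

The sample complexity of VI-IGL can be bounded without learning the conditional distribution of the feedback. Our result shares two limitations with the original theorem. It controls the variational objective and makes no claim about the return of a policy trained on the decoded rewards. It also assumes that the empirical min-max problem is solved exactly, so the behavior of gradient-based training remains a topic for future study.

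## Appendix A. Proof of Theorem 4.1: Sample Complexity of VI-IGL

*Proof.* Put $M=e^B$ and $\Lambda=(1+\beta)M$. The functions $G$, $T$, $e^G$, $e^T$, and $g$ are bounded in absolute value by $M$, so $|F_Q|\le2\Lambda$ for every $Q$. In particular $|\mathcal L|\le2\Lambda$, which settles the case $K=1$. Assume $K\ge2$, so that $n\ge K/3$. Steps 1–3 prove the theorem for finite classes, and Step 4 passes to nets.

**Step 1. Bounding $|P[F_Q]-P[F_P]|$.** Fix $G$, $T$, and any two distributions $P$ and $Q$. With $g$ as in (5), put
$$
m_r:=\mathbb E_{Y\sim Q_{Y|r}}[g(Y,r)],\qquad t_r:=\mathbb E_{(X,A)\sim P_{XA}}\big[e^{T(X,A,r)}\big].
$$
By (3) and Fubini's theorem,
$$
P[F_Q]=P[G-\beta T]-\sum_rP(r)\,m_r+\beta\sum_rQ(r)\,t_r.
$$
Note that $\sum_rQ(r)\,m_r=Q[g]$. In particular, when the reference distribution is $P$ itself, the middle sum equals $P[g]$. Subtracting the two formulas gives the identity
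$$
P[F_Q]-P[F_P]=P[g]-Q[g]+\sum_r\big(Q(r)-P(r)\big)(m_r+\beta t_r).
$$
Since $|m_r+\beta t_r|\le\Lambda$, we obtain
$$
|P[F_Q]-P[F_P]|\le|Q[g]-P[g]|+2\Lambda\,|Q(1)-P(1)|. \tag{7}
$$

**Step 2. Bounding three sample averages.** Fix $(\psi,G,T)$ and drop the subscript $\psi$. For a fixed function $H$ with $|H|\le b$, each of $\widehat P[H]$ and $\widehat Q[H]$ is an average of $n$ i.i.d. variables
$$
\psi(x_k,a_k,y_k)\,H(x_k,a_k,y_k,1)+\big(1-\psi(x_k,a_k,y_k)\big)H(x_k,a_k,y_k,0).
$$
These variables lie in $[-b,b]$ and have mean $P[H]$. Let $\tau=\sqrt{2\log(6d/\delta)/n}$. By Proposition 3.2, each of the inequalities
$$
\big|\widehat P[F_{\widehat Q}]-P[F_{\widehat Q}]\big|\le2\Lambda\tau,\qquad
\big|\widehat Q[g]-P[g]\big|\le M\tau,\qquad
\big|\widehat Q(1)-P(1)\big|\le\tau
$$
fails with probability at most $\delta/(3d)$. For the first, we condition on the second half of the data, which fixes $F_{\widehat Q}$ and is independent of the first half. For the other two, the functions $g$ and $\mathbf 1[r=1]$ do not depend on the data. When all three inequalities hold, (7) with $Q=\widehat Q$ yields
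$$
\big|\widehat P[F_{\widehat Q}]-P[F_P]\big|\le2\Lambda\tau+M\tau+2\Lambda\tau\le5\Lambda\tau. \tag{8}
$$

**Step 3. Combining the estimates.** Suppose that the classes are finite and equal to their nets. By a union bound, (8) holds for all $d$ triples with probability at least $1-\delta$. Taking maxima and minima preserves a uniform error bound, so on this event $|\widehat{\mathcal L}-\mathcal L|\le5\Lambda\tau$ throughout $\Psi$. Since $\widehat\psi$ minimizes $\widehat{\mathcal L}$,
$$
\mathcal L(\widehat\psi)-\mathcal L^*\le10\Lambda\tau\le25\Lambda\sqrt{\frac{\log(6d/\delta)}{K}}=:\Delta,
$$
where we used $n\ge K/3$ and $10\sqrt6<25$. This is (4) with $\eta=0$.

**Step 4. Passing to nets.** Let $\mathcal L_0$ be Objective (2) with $\mathcal G_0,\mathcal T_0$ in place of $\mathcal G,\mathcal T$. The exponential is $M$-Lipschitz on $[-B,B]$ and $M\ge1$. Moving $G$ and $T$ to nearest net points therefore changes each of $G,T,e^G,e^T$ by at most $M\eta$. Hence $|\mathcal L-\mathcal L_0|\le2\Lambda\eta$.

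Next, let $\|\phi-\psi\|_\infty\le\eta$, and put $P=P_\psi$ and $Q=P_\phi$. Then $|Q(1)-P(1)|\le\eta$, and $|Q[H]-P[H]|\le2\eta\|H\|_\infty$ for every bounded $H$. By (7), for all $G$ and $T$,
$$
|Q[F_Q]-P[F_P]|\le4\Lambda\eta+2M\eta+2\Lambda\eta\le8\Lambda\eta.
$$
It follows that $\min_{\Psi_0}\mathcal L\le\mathcal L^*+8\Lambda\eta$. Applying Step 3 to the three nets, we conclude that with probability at least $1-\delta$,
$$
\mathcal L(\widehat\psi)\le\min_{\Psi_0}\mathcal L_0+\Delta+2\Lambda\eta\le\min_{\Psi_0}\mathcal L+\Delta+4\Lambda\eta\le\mathcal L^*+\Delta+12\Lambda\eta.\qquad∎
$$

## Appendix B. Proof of Theorem 5.1: Sample Complexity of $f$-VI-IGL

*Proof.* Appendix A uses only two properties of the functions $G,T,e^G,e^T$. They are bounded by $M$, and they change by at most $M\eta$ when $G$ and $T$ are moved to the nets. The functions $G,T,f_1^*(G),f_2^*(T)$ have both properties with $M=B^*$, by hypothesis and by (6). Steps 1–4 therefore apply with these replacements. ∎
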